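# Error Bounds and Global Mittag-Leffler Stability of Monotone Fractional-Order Projection Neural Networks with Impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the projection neural network ${}^C_0D_t^\alpha x=-x+P_K(x-\rho F(x))$ of order $0<\alpha<1$, with impulses and a fixed lower terminal. The set $K$ is closed and convex, $\rho>0$ is arbitrary, and $F$ is monotone and locally Lipschitz on $\mathbb R^n$. We assume that an equilibrium $x^*$ exists and that each jump is bounded by a multiple of the distance to $x^*$. For finitely many impulses, we prove that the residual $r(x)=x-P_K(x-\rho F(x))$ is $O(t^{-\alpha})$ along every solution. We deduce that $x^*$ is globally Mittag-Leffler stable with exponent $\beta$ for every finite family of such impulses if and only if an error bound $\|x-x^*\|\le\kappa\|r(x)\|^\beta$ holds near $x^*$. For semialgebraic data, such a bound holds with some exponent exactly when the equilibrium is unique. If $F$ is globally Lipschitz and a global linear error bound holds, we also treat infinite sequences of summable or sufficiently sparse impulses. Three examples show the scope and the limits of the results.

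## 1 Introduction

Fractional derivatives give a neural network a memory of its past states. With this memory, solutions typically approach an equilibrium at an algebraic rate. The appropriate substitute for exponential stability is the Mittag-Leffler stability of Li, Chen and Podlubny [1].

Projection neural networks are designed so that their equilibria solve a variational inequality [2, 3]. In the first-order case, monotonicity of the underlying map does not ensure convergence, because solutions may cycle [4]. Exponential stability is known under stronger hypotheses, such as strong pseudomonotonicity with a small step size [5]. Wu and Zou [6] introduced the fractional-order model. Wu, Li and Huang [7] proved Mittag-Leffler stability of interval implicit networks with box constraints under a weighted $\ell^1$ contraction condition. Tam et al. [8] studied Mittag-Leffler stability of a fractional model for vector equilibrium problems.

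The work closest to ours is that of Li, Wu and Huang [9]. They take $F(x)=Ax+b$ and finitely many impulses $\Delta x(t_k)=-\sigma(x(t_k)-x^*)$. Their Theorems 4.1 and 4.2 give global Mittag-Leffler stability when, for some matrix $Q>0$ and scalar $\rho_1>0$,
$$-2Q+\rho_1^{-1}Q^2+\rho_1(I-\rho A)^T(I-\rho A)<0,\qquad (I-\sigma)^TQ(I-\sigma)\le Q. \tag{1.1}$$
Since $2Q-\rho_1^{-1}Q^2\le\rho_1I$, the first inequality forces $\|I-\rho A\|<1$. Thus (1.1) requires a strongly monotone affine map, a restricted step size and nonexpansive jumps.

We remove all three restrictions and obtain a necessary and sufficient condition. Let $F$ be monotone and locally Lipschitz, let an equilibrium exist, and let there be finitely many impulses of linear growth about it. For all $\alpha\in(0,1)$ and $\rho>0$, the residual is then $O(t^{-\alpha})$ (Theorem 4.1). Mittag-Leffler stability for all such impulses is equivalent to a local Hölder error bound with the same exponent (Theorem 4.2). Both statements fail for $\alpha=1$. For unconstrained linear systems, this gain from the fractional order is visible in Matignon's criterion [10]. Here the residual map is nonlinear, nonsmooth and in general not monotone, and to our knowledge these statements are new.

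Section 2 describes the model and collects the tools. Section 3 proves global existence and boundedness. Section 4 contains the stability theorems, including one for infinitely many impulses under stronger hypotheses. Examples and conclusions follow in Sections 5 and 6.

## 2 Preliminaries

Throughout, $0<\alpha<1$, $\rho>0$, and $K\subset\mathbb R^n$ is nonempty, closed and convex, with Euclidean projection $P_K$. We write $(a*b)(t)=\int_0^ta(t-s)b(s)\,ds$ and, for $t>0$,
$$h(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad \nu=-h',\qquad E(t)=E_\alpha(-t^\alpha),\qquad g=-E',$$
where $E_\alpha(z)=\sum_{j\ge0}z^j/\Gamma(j\alpha+1)$. The fractional integral is $I^\alpha y=(t^{\alpha-1}/\Gamma(\alpha))*y$. The Caputo derivative is $Dy=h*y'$, where $y'$ always denotes the almost-everywhere derivative.

Call $y$ *regular* on $[0,T]$ if it is absolutely continuous and $h*\|y'\|$ is bounded. Locally Lipschitz maps preserve regularity. Extend a regular $y$ by $y(0)$ to negative times. Fubini's theorem then gives
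$$Dy(t)=\int_0^\infty\big(y(t)-y(t-s)\big)\nu(s)\,ds,\qquad I^\alpha Dy=y-y(0). \tag{2.1}$$

**Lemma 2.1** [11]. We have $\langle w-P_Kw,\,y-P_Kw\rangle\le0$ for $y\in K$, and $\|P_Kw-P_K\bar w\|^2\le\langle P_Kw-P_K\bar w,\,w-\bar w\rangle$. Both $P_K$ and $I-P_K$ are nonexpansive, and $P_K$ is the gradient of a convex function.

**Lemma 2.2** [12]. There is a probability measure $\mu$ on $(0,\infty)$ with $E(t)=\int e^{-\omega t}\,d\mu(\omega)$. In particular, $g\ge0$ and $\int_0^\infty g=1$. With $C$ depending only on $\alpha$,
$$C^{-1}(1+t)^{-\alpha}\le E(t)\le C(1+t)^{-\alpha},\qquad |E^{(j)}(t)|\le Ct^{-\alpha-j}\quad(j=1,2).$$
For a constant vector $c$ and a locally bounded function $\phi$, the solution of $y=c+I^\alpha(\phi-y)$ is $y=Ec+g*\phi$.

**Lemma 2.3** [13]. Let $\Lambda>0$. Put $R_\Lambda(t)=\frac d{dt}E_\alpha(\Lambda t^\alpha)$ for $t>0$ and $R_\Lambda(t)=0$ otherwise. If $a,b\ge0$ are bounded and measurable on $[0,T]$ and $a\le b+\Lambda I^\alpha a$, then $a\le b+R_\Lambda*b$.

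The next inequality is standard for Volterra equations (see [14]). We include a proof of the version that we need.

**Lemma 2.4.** If $z\in L^\infty(0,N)$ and $h*z$ is Lipschitz on $[0,N]$, then
$$\int_0^N\langle(h*z)',z\rangle\,dt\ge\frac12\int_0^N\big(h(t)+h(N-t)\big)\|z(t)\|^2\,dt.$$

*Proof.* If $z$ is smooth and $z(0)=0$, then $(h*z)'=Dz$, and (2.1) gives
$$2\langle Dz,z\rangle=D\|z\|^2+\int_0^\infty\|z(t)-z(t-s)\|^2\nu(s)\,ds\ge D\|z\|^2+h(t)\|z(t)\|^2.$$
Integrate, using $\int_0^ND\|z\|^2\,dt=(h*\|z\|^2)(N)$. In general, apply this to $\eta_\delta*z$, where $\eta_\delta$ is a mollifier supported in $(0,\delta)$. Since $(h*\eta_\delta*z)'=\eta_\delta*(h*z)'$, dominated convergence gives the claim. ∎

Given $F:\mathbb R^n\to\mathbb R^n$, put
$$G(x)=P_K(x-\rho F(x)),\qquad r(x)=x-G(x).$$
The zeros of $r$ are the solutions of the variational inequality $x\in K$, $\langle F(x),y-x\rangle\ge0$ for all $y\in K$. They form a convex set when $F$ is continuous and monotone [11]. We consider the network
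$$\begin{cases}Dx(t)=-x(t)+P_K\big(x(t)-\rho F(x(t))\big),& t>0,\ t\ne t_k,\\ x(t_k^+)-x(t_k)=U_k(x(t_k)),& k\ge1,\\ x(0)=x_0.\end{cases} \tag{2.2}$$
The times $0=t_0<t_1<t_2<\cdots$ are finite in number or tend to infinity. As in [9, Theorem 3.1], a *solution* is a left-continuous, piecewise continuous function satisfying
$$x(t)=x_0+\sum_{0<t_k<t}J_k-I^\alpha[r(x)](t), \tag{2.3}$$
with $J_k=U_k(x(t_k))$. The following hypotheses are in force unless stated otherwise.

**[H1]** $F$ is locally Lipschitz, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$, and $x^*$ is a zero of $r$.

**[H2]** There are constants $\ell_k\ge0$ with $\|U_k(x)\|\le\ell_k\|x-x^*\|$ for all $x$.

**Definition 2.1** [1, 9]. The equilibrium $x^*$ is *globally Mittag-Leffler stable with exponent* $\beta>0$ if there are $\lambda>0$ and a locally Lipschitz function $\mathfrak m\ge0$ with $\mathfrak m(0)=0$ such that all solutions satisfy
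$$\|x(t)-x^*\|\le\big[\mathfrak m(x_0-x^*)E_\alpha(-\lambda t^\alpha)\big]^\beta,\qquad t\ge0.$$

Taking $t=0$ and $x_0\to x^*$ shows that necessarily $\beta\le1$.

We put $J_0=x_0-x^*$ and $d=\|J_0\|$. Sums over $t_k<t$ include $k=0$. In the proofs we translate coordinates so that $x^*=0$. By Lemma 2.2 and linearity, (2.3) then gives
$$x(t)=\sum_{t_k<t}E(t-t_k)J_k+\big(g*G(x)\big)(t),\qquad t>0. \tag{2.4}$$

## 3 The existence and boundedness of solutions

We first record the regularity of solutions.

**Lemma 3.1.** Let $x$ satisfy (2.3) on $[0,T]$ with arbitrary vectors $J_k$. Let $r$ be $\Lambda$-Lipschitz on a ball containing $x^*$ and $x([0,T])$. Then $y=-I^\alpha[r(x)]$ is regular, $x'=y'$ and $Dy=-r(x)$ almost everywhere, and
$$\|x'(t)\|\le\sum_{t_k<t}\|J_k\|R_\Lambda(t-t_k)\ \text{ a.e.},\qquad h*\|x'\|\le\Lambda E_\alpha(\Lambda T^\alpha)\sum_{t_k<T}\|J_k\|.$$

*Proof.* Extend $x$ and $y$ by zero to negative times. For $\delta>0$, put $a(t)=\|y(t)-y(t-\delta)\|$ and $b=\sum_k\|J_k\|\mathbf 1_{(t_k,t_k+\delta]}$. Then $a\le\Lambda I^\alpha(a+b)$. Lemma 2.3, applied to $a+b$, yields
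$$a(t)\le(R_\Lambda*b)(t)=\int_{t-\delta}^t\sum_k\|J_k\|R_\Lambda(s-t_k)\,ds.$$
This proves absolute continuity and the first bound. The second follows from $h*R_\Lambda=\Lambda E_\alpha(\Lambda t^\alpha)$. Finally, differentiate $h*y=-1*r(x)$. ∎

Part (i) of the next lemma is the known convexity inequality (see [15]). Part (iii) is what allows us to use a Lyapunov function that need not be convex.

**Lemma 3.2.** Let $X,f$ be regular on $[0,T]$ and satisfy $\langle X(t)-X(s),f(t)-f(s)\rangle\ge0$ for all $s,t$. Then:

1. $D\Psi(w)\le\langle\nabla\Psi(w),Dw\rangle$ for every regular $w$ and convex $\Psi\in C^1$;
2. $D\langle X,f\rangle\le\langle DX,f\rangle+\langle X,Df\rangle$;
3. $I^\alpha\langle DX,Df\rangle\ge0$ on $[0,T]$.

*Proof.* Part (i) follows from (2.1) and the gradient inequality. By (2.1), the right side of (ii) exceeds the left side by
$$\int_0^\infty\langle X(t)-X(t-s),\,f(t)-f(t-s)\rangle\,\nu(s)\,ds\ge0.$$

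For (iii), set $X'=f'=0$ at negative times. Up to a positive constant, $I^\alpha\langle DX,Df\rangle(t)$ equals
$$\int_0^\infty\!\!\int_0^\infty H(a,b)\langle X'(t-a),f'(t-b)\rangle\,da\,db, \tag{3.1}$$
where
$$H(a,b)=\int_0^{\min(a,b)}s^{\alpha-1}(a-s)^{-\alpha}(b-s)^{-\alpha}\,ds.$$
Regularity makes (3.1) absolutely convergent. For $a<b$, expand $(b-s)^{-\alpha}$ in powers of $s/b$ and integrate term by term. By symmetry we obtain, for $a\ne b$,
$$H(a,b)=\sum_{j\ge0}c_j\frac{\min(a,b)^j}{\max(a,b)^{j+\alpha}}\qquad\text{with all }c_j>0.$$
Let $\pi_0$ be the unit mass at $0$, and let $d\pi_j=j\theta^{j-1}d\theta$ for $j\ge1$. Then
$$\frac{\min(a,b)^j}{\max(a,b)^{j+\alpha}}=\iint_{0\le\theta<\eta}\mathbf 1_{(\theta,\eta)}(a)\,\mathbf 1_{(\theta,\eta)}(b)\,\frac{j+\alpha}{\eta^{j+\alpha+1}}\,d\pi_j(\theta)\,d\eta.$$
By Fubini's theorem, (3.1) is therefore a sum of integrals, with respect to positive measures, of
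$$\langle X(t-\theta)-X(t-\eta),\,f(t-\theta)-f(t-\eta)\rangle\ge0.\qquad∎$$

The Lyapunov function in the next proof is a variant of Fukushima's regularized gap function [16] plus a squared distance, a combination familiar from first-order networks (see [3]).

**Lemma 3.3.** Let $y$ be regular and let $z\in\mathbb R^n$. Put
$$X=y-z,\quad f=\rho\big(F(y)-F(z)\big),\quad W=G(y)-G(z),\quad e=Dy+r(y)-r(z).$$
Then
$$\|W(t)\|^2\le\|X(0)\|^2+\|f(0)\|^2+2I^\alpha\langle e,\,W+f+Df\rangle(t).$$

*Proof.* By Lemma 2.1 there is a convex $\Psi$ with $\Psi(0)=0$ and $\nabla\Psi(w)=P_K(z-\rho F(z)+w)-G(z)$. This gradient is nonexpansive and vanishes at $0$. Hence
$$\tfrac12\|\nabla\Psi(w)\|^2\le\Psi(w)\le\tfrac12\|w\|^2.$$
We have $\nabla\Psi(X-f)=W$, $\|W\|^2\le\langle W,X-f\rangle$ and $DX=W-X+e$. Lemma 3.2(i) and (ii) give
$$\begin{aligned}D\Psi(X-f)&\le\langle W,\,W-X+e-Df\rangle\le\langle W,\,e-f-Df\rangle\\&=\langle e,\,W+f+Df\rangle-\langle X+DX,\,f+Df\rangle\\&\le\langle e,\,W+f+Df\rangle-D\langle X,f\rangle-\langle DX,Df\rangle,\end{aligned}$$
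where the last line also uses $\langle X,f\rangle\ge0$. Put $V=\Psi(X-f)+\langle X,f\rangle$. Applying $I^\alpha$ and Lemma 3.2(iii), we get
$$V(t)\le V(0)+I^\alpha\langle e,W+f+Df\rangle(t).$$
The claim follows because $\|W\|^2\le2V\le\|X\|^2+\|f\|^2$. ∎

**Theorem 3.1.** Assume [H1] and [H2], with finitely many impulses. For every $x_0$, the network (2.2) has a unique solution on $[0,\infty)$. For every $R>0$ there is a constant $C_R$, which may depend on the network and its impulses, such that
$$\|x(t)-x^*\|\le C_R\|x_0-x^*\|\qquad\text{for }t\ge0\text{ and }\|x_0-x^*\|\le R.$$

*Proof.* Uniqueness follows from Lemma 2.3, one impulse interval at a time. For the rest we use induction on the number $m\ge0$ of impulses. Let $d\le R$, and let $C$ denote constants independent of $x_0$ and of the horizon $T$ below.

If $m\ge1$, the solution on $[0,t_m]$ involves only $m-1$ impulses. By the induction hypothesis and [H2], it exists there and
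$$\sup_{[0,t_m]}\|x\|+\sum_{k=0}^m\|J_k\|\le Cd.$$
For $m=0$ this inequality is trivial.

*Step 1: an a priori bound.* Suppose that $x$ exists on $[0,T]$ with $T>t_m$. Put
$$y=\sum_{k=0}^mJ_k-I^\alpha[r(x)].$$
This function is regular and equals $x$ after $t_m$. Apply Lemma 3.3 with $z=0$. Then $e=r(y)-r(x)$ almost everywhere, so $e$ vanishes after $t_m$.

On $[0,t_m]$, the functions $y,e,W,f$ are bounded by $Cd$. So is $Df$, by Lemma 3.1 applied on that interval. Since $I^\alpha\mathbf 1_{[0,t_m]}\le t_m^\alpha/\Gamma(1+\alpha)$, Lemma 3.3 gives $\|G(y)\|\le Cd$ on $[0,T]$. Hence $\|G(x)\|\le Cd$ on $[0,T]$, and (2.4) gives $\|x\|\le Cd$.

*Step 2: global existence.* Compose $r$ with the projection onto a ball about $0$ whose radius exceeds the bounds above. The resulting map is globally Lipschitz. Picard iteration solves the corresponding equation (2.3), with the jumps $J_1,\dots,J_m$ already found, on $[0,\infty)$. This function solves the original equation until it reaches the boundary of the ball. By Step 1 it never does. ∎

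## 4 The Mittag-Leffler stability of the equilibrium point

The central estimate says that the residual is small at the end of a long interval without impulses. We prove it by an energy estimate for $tx'(t)$. Such time weights are classical for gradient flows [17] and have been used for linear fractional equations [18]. The additional difficulty here comes from the projection and is resolved in Step 2.

**Lemma 4.1.** Let $\tau,N>0$. Let $x$ satisfy (2.3) on $[0,\tau+N]$ with arbitrary vectors $J_k$ and with no impulse in $[\tau,\tau+N)$. Let $F$ be $L$-Lipschitz on a ball containing $x^*$ and this trajectory. Suppose that, for all $0<t\le N$,
$$\|x(\tau+t)-x^*\|\le M,\qquad\sum_{t_k<\tau}\frac{\|J_k\|}{(\tau+t-t_k)^{\alpha}}\le\frac M{t^{\alpha}},\qquad\int_0^\tau\frac{\|x(s)-x^*\|^2}{(\tau+t-s)^{1+\alpha}}\,ds\le\frac{M^2}{t^{\alpha}}. \tag{4.1}$$
Then $\|r(x(\tau+N))\|\le CMN^{-\alpha}$, where $C$ depends only on $\alpha$ and $\rho L$.

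*Proof.* Extend $x$ by $x^*=0$ before the initial time, and shift time so that $\tau$ becomes $0$. The jumps, including $J_0$, now occur at $s_k=t_k-\tau<0$. On $(-\infty,N]$ put
$$u=G(x),\qquad v=u-x=-r(x),\qquad q=x-\rho F(x)-u.$$
By Lemma 3.1, the functions $x,u,v,q$ are Lipschitz on $[-\delta,N]$ for some $\delta>0$, and
$$v(t)=\int_{-\infty}^th(t-s)x'(s)\,ds,\qquad0\le t\le N. \tag{4.2}$$
This holds at every such $t$ because both sides are continuous. Define the bounded function $z(t)=tx'(t)$ on $(0,N)$.

*Step 1: the contribution of the past.* For $0\le a\le N$ and a $C^1$ function $\psi$,
$$\int_{-\infty}^a\psi x'\,ds=\psi(a)x(a)-\int_{-\infty}^a\psi'x\,ds-\sum_k\psi(s_k)J_k. \tag{4.3}$$
By (4.1) and the Cauchy–Schwarz inequality,
$$\int_{-\infty}^0(t-s)^{-1-\alpha}\|x(s)\|\,ds\le CMt^{-\alpha}.$$
Take $\psi(s)=h(t-s)$ and $a=(1-\varepsilon)t$ in (4.3), where $0<\varepsilon\le\frac12$. Together with (4.1) and (4.2), this gives
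$$\|v(t)\|\le C_\varepsilon Mt^{-\alpha}+\frac2t\int_{(1-\varepsilon)t}^th(t-s)\|z(s)\|\,ds. \tag{4.4}$$

Next, multiplying (4.2) by $t=(t-s)+s$ gives
$$(h*z)(t)=tv(t)-\int_{-\infty}^t(t-s)h(t-s)x'(s)\,ds-\int_{-\infty}^0s\,h(t-s)x'(s)\,ds.$$
Since $(th(t))'=(1-\alpha)h(t)$, we obtain
$$(h*z)'=tv'+\alpha v-w,\qquad w(t)=\int_{-\infty}^0|s|\,\nu(t-s)x'(s)\,ds. \tag{4.5}$$
The function $\psi(s)=|s|\nu(t-s)$, $s\le0$, satisfies $\psi(0)=0$, $0\le\psi(s)\le\alpha h(t-s)$ and $|\psi'(s)|\le C(t-s)^{-1-\alpha}$. As $x'$ is integrable and bounded near $0$, the function $w$ is bounded, so $h*z$ is Lipschitz. Moreover, (4.3) with $a=0$ gives
$$\|w(t)\|\le CMt^{-\alpha}. \tag{4.6}$$

*Step 2: the contribution of the projection.* We claim that
$$\int_0^Nt^2\langle v',x'\rangle\,dt\le CM^2N^{1-\alpha}. \tag{4.7}$$
Since $v=-\rho F(x)-q$ and $F$ is monotone, $\langle v',x'\rangle\le-\langle q',x'\rangle$ almost everywhere. By (2.4) and Lemma 2.2, on $[0,N]$ we have
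$$x=p+\int\xi_\omega\,d\mu(\omega),\qquad p(t)=\sum_kE(t-s_k)J_k,\qquad\xi_\omega(t)=\int_{-\infty}^t\omega e^{-\omega(t-s)}u(s)\,ds.$$
Here $\xi_\omega'=\omega(u-\xi_\omega)$. The quotient $\|u(t)-u(s)\|/(t-s)$ is bounded for $t\in[0,N]$ and $s<t$. Hence $\xi_\omega'$ is bounded on $[0,N]$ uniformly in $\omega$. This justifies differentiating under the integral and interchanging the integrals below.

By Lemma 2.2 and (4.1), $\|p^{(j)}(t)\|\le CMt^{-\alpha-j}$ for $j=1,2$. Also $\tilde q=q+\rho F(0)$ satisfies $\|\tilde q\|\le CM$ on $[0,N]$. Therefore
$$\Big|\int_0^Nt^2\langle q',p'\rangle\,dt\Big|=\Big|N^2\langle\tilde q,p'\rangle(N)-\int_0^N\langle\tilde q,(t^2p')'\rangle\,dt\Big|\le CM^2N^{1-\alpha}. \tag{4.8}$$

For the other part of $x$, put $B(t,s)=\langle q(t),u(t)-u(s)\rangle$. Lemma 2.1 gives
$$0\le B(t,s)\le\langle q(t)-q(s),u(t)-u(s)\rangle\le(1+\rho L)^2\|x(t)-x(s)\|^2. \tag{4.9}$$
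The function $B(t,\cdot)$ has a minimum at $s=t$, so $\langle q,u'\rangle=0$ almost everywhere. Define
$$\gamma_\omega(t)=\langle q(t),u(t)-\xi_\omega(t)\rangle=\int_{-\infty}^t\omega e^{-\omega(t-s)}B(t,s)\,ds\ge0.$$
Differentiating the first expression gives $\langle q',\xi_\omega'\rangle=\omega\gamma_\omega'+\omega^2\gamma_\omega$. Since $a^2-2a\ge-e^{2-a}$ for $a\ge0$,
$$\int_0^Nt^2\langle q',\xi_\omega'\rangle\,dt=\omega N^2\gamma_\omega(N)+\int_0^N(\omega^2t^2-2\omega t)\gamma_\omega\,dt\ge-e^2\int_0^Ne^{-\omega t}\gamma_\omega\,dt. \tag{4.10}$$
By Lemma 2.2, (4.9) and (4.1),
$$\int e^{-\omega t}\gamma_\omega(t)\,d\mu(\omega)=\int_{-\infty}^tg(2t-s)B(t,s)\,ds\le C\int_{-\infty}^t\frac{\|x(t)\|^2+\|x(s)\|^2}{(2t-s)^{1+\alpha}}\,ds\le CM^2t^{-\alpha}.$$
Integrating (4.10) against $\mu$ and using (4.8) proves (4.7).

*Step 3: the energy estimate.* Put
$$Z=\int_0^Nh(t)\|z(t)\|^2dt,\qquad Z_1=\int_0^Nh(N-t)\|z(t)\|^2dt.$$
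Both are finite. Lemma 2.4, (4.5) and (4.7) give
$$\tfrac12(Z+Z_1)\le CM^2N^{1-\alpha}+\int_0^N(\|v\|+\|w\|)\|z\|\,dt. \tag{4.11}$$
The last term of (4.4) equals $2h(t)\int_{1-\varepsilon}^1(1-\theta)^{-\alpha}\|z(\theta t)\|\,d\theta$. For $\frac12\le\theta\le1$ we have
$$\int_0^Nh(t)\|z(\theta t)\|^2dt\le\theta^{\alpha-1}Z\le2Z.$$
Thus, by (4.4), (4.6) and the Cauchy–Schwarz inequality, the integral in (4.11) is at most
$$C_\varepsilon M(N^{1-\alpha}Z)^{1/2}+\frac{2\sqrt2\,\varepsilon^{1-\alpha}}{1-\alpha}Z.$$
Fix $\varepsilon=\varepsilon(\alpha)$ so that the last coefficient is at most $\frac14$. Young's inequality then gives $Z_1\le CM^2N^{1-\alpha}$. Finally, (4.4) at $t=N$ yields
$$\|v(N)\|\le CMN^{-\alpha}+CN^{-1}(N^{1-\alpha}Z_1)^{1/2}\le CMN^{-\alpha}.\qquad∎$$

**Theorem 4.1.** Assume [H1] and [H2], with finitely many impulses. For every $R>0$ there is a constant $C_R$, which may depend on the network and its impulses, such that
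$$\|r(x(t))\|\le C_R\|x_0-x^*\|\,E_\alpha(-t^\alpha)\qquad\text{for }t\ge0\text{ and }\|x_0-x^*\|\le R.$$
In particular, the distance from $x(t)$ to the solution set of the variational inequality tends to zero.

*Proof.* Let $m$ be the number of impulses and put $\tau=t_m+1$. By Theorem 3.1, all solutions with $d\le R$ stay in one ball, and (4.1) holds for every $N$ with $M=Cd$, where $C$ does not depend on $N$. Lemma 4.1 gives $\|r(x(t))\|\le Cd(t-\tau)^{-\alpha}$ for $t\ge\tau+1$. For smaller $t$ we use $\|r(x(t))\|\le C\|x(t)\|\le Cd$. The estimate now follows from Lemma 2.2. The last assertion holds because $x$ is bounded and each of its cluster points is a zero of $r$. ∎

We can now prove the main result.

**Theorem 4.2.** Assume [H1], and let $0<\alpha<1$, $\rho>0$ and $0<\beta\le1$. The following statements are equivalent.

**(a)** For the network without impulses, $x^*$ is globally Mittag-Leffler stable with exponent $\beta$.

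**(b)** For every finite family of impulses satisfying [H2], $x^*$ is globally Mittag-Leffler stable with exponent $\beta$.

**(c)** There are $\kappa,\varepsilon>0$ such that $\|x-x^*\|\le\kappa\|r(x)\|^\beta$ whenever $\|x-x^*\|\le\varepsilon$.

*Proof.* (c)⇒(b). The zero $x^*=0$ of $r$ is isolated and the set of zeros is convex, so it is the only zero. By compactness, the inequality in (c) holds on every ball, with a constant depending on the ball. Theorems 3.1 and 4.1 therefore provide numbers $c(R)$ such that
$$\|x(t)\|\le[c(R)\,d\,E(t)]^\beta\qquad\text{for }d\le R.$$
Choose a nondecreasing, continuous, piecewise linear function $\chi\ge0$ with $\chi(j)\ge c(j+1)$ for $j=0,1,\dots$. Definition 2.1 holds with $\lambda=1$ and $\mathfrak m(y)=\chi(\|y\|)\|y\|$.

(b)⇒(a). Take the empty family.

(a)⇒(c). Let $0<d=\|x_0\|\le1$ and $\delta=\|r(x_0)\|$. The constants below do not depend on $x_0$. Apply Lemma 3.3 with $y=x$ and $z=x_0$. Then $X(0)=f(0)=0$ and $e=-r(x_0)$ is constant, so $I^\alpha\langle e,Df\rangle=\langle e,f\rangle$.

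Put $Y(t)=\sup_{[0,t]}\|x-x_0\|$. These solutions stay in a fixed ball, so $\|W\|+\|f\|\le CY(t)$ on $[0,t]$. Lemma 3.3 gives
$$\sup_{[0,t]}\|W\|^2\le C\delta(1+t^\alpha)Y(t).$$
By Lemma 2.2, $X=g*(W+e)$. Hence $Y(t)\le\delta+\big(C\delta(1+t^\alpha)Y(t)\big)^{1/2}$, which implies $Y(t)\le C_1\delta(1+t^\alpha)$.

Since $\mathfrak m(x_0)\le Cd$, statement (a) now gives
$$d\le Y(t)+\|x(t)\|\le C_1\delta(1+t^\alpha)+(C_2\,d\,t^{-\alpha})^\beta\qquad\text{for all }t>0.$$
Letting $t\to\infty$ excludes $\delta=0$. Choosing $t^\alpha=d/(2C_1\delta)$, we find
$$d/2\le C_1\delta+(2C_1C_2\delta)^\beta.$$
Since $\delta$ is bounded and $\beta\le1$, this is (c) with $\varepsilon=1$. ∎

**Corollary 4.1.** Assume [H1].

1. If $F$ is strongly monotone, then (a)–(c) hold with $\beta=1$.
2. If $F$ is affine and $K$ is polyhedral, then (a)–(c) hold with $\beta=1$ if and only if $x^*$ is the only zero of $r$.
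3. If $F$ and $K$ are semialgebraic, then (a)–(c) hold for some $\beta$ if and only if $x^*$ is the only zero of $r$.

*Proof.* We have seen that (c) implies uniqueness. It remains to verify (c) in each case, by standard error bound arguments [11].

(1) Put $f=\rho(F(x)-F(0))$. Lemma 2.1 gives $\langle x-r(x),r(x)-f\rangle\ge0$, so $\langle x,f\rangle\le\|r(x)\|\,\|x+f\|$. Near $0$ we have $\langle x,f\rangle\ge c\|x\|^2$ and $\|f\|\le C\|x\|$.

(2) The map $r$ is piecewise affine [11]. Near $0$ it therefore agrees with a continuous positively homogeneous map. If this map has no other zero, its norm is at least $c\|x\|$ for some $c>0$.

(3) On the closed unit ball, $\|x\|$ and $\|r(x)\|$ are continuous semialgebraic functions with the same zeros. The Łojasiewicz inequality [19, Corollary 2.6.7] states that then $\|x\|^j\le C\|r(x)\|$ for some integer $j\ge1$. ∎

**Remark 4.1.** Condition (1.1) implies $\|I-\rho A\|<1$, and hence $A+A^T>0$. Thus Corollary 4.1(1) already contains Theorems 4.1 and 4.2 of [9], with no condition on $\rho$ or $\sigma$. It also gives $\|x(t)-x^*\|=O(t^{-\alpha})$, whereas the quadratic Lyapunov estimate used there gives $O(t^{-\alpha/2})$.

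**Remark 4.2.** The results are sharp in the following respects.

- *The rate is optimal.* Without impulses, $x_0-x=I^\alpha[r(x)]$. If $r(x(t))=o(t^{-\alpha})$, then $x(t)\to x_0$, so $r(x_0)=0$ and the solution is constant.
- *Monotonicity cannot be weakened to another condition on $A$ alone.* Suppose $\|y\|=1$ and $\langle Ay,y\rangle=-c<0$. Take $F(x)=Ax$ and $K=\mathbb Ry$. Then $r$ is linear and invertible, so (c) holds. Yet the solution $E_\alpha(\rho ct^\alpha)y$ is unbounded.
- *Statement (b) cannot be replaced by stability for one given family.* If $F=0$, $K=\mathbb R^n$ and the only impulse is $U_1(x)=-x$, every solution vanishes after $t_1$, although (c) fails.

Under global hypotheses we can obtain a bound whose constant does not depend on the impulses.

**Theorem 4.3.** Assume [H1] and [H2], with finitely or infinitely many impulses. Suppose that $F$ is $L$-Lipschitz on $\mathbb R^n$ and that $\|x-x^*\|\le\kappa\|r(x)\|$ for all $x$. Then (2.2) has a unique global solution, and
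$$\|x(t)-x^*\|\le C\sum_{t_k<t}\|J_k\|\,E_\alpha\big(-(t-t_k)^\alpha\big),\qquad t>0, \tag{4.12}$$
where $C$ depends only on $\alpha$, $\rho L$ and $\kappa$. For an infinite sequence of impulses, $x^*$ is globally Mittag-Leffler stable with exponent $1$ provided that
$$\sup_k\ell_k<\infty,\qquad\sum_{k\ge1}\frac{\ell_k}{(1+t_k)^{\alpha}}<\infty,\qquad\lim_{j\to\infty}\sum_{1\le k<j}\frac{\ell_k}{(1+t_j-t_k)^{\alpha}}=0. \tag{4.13}$$

*Proof.* Existence and uniqueness follow from Picard iteration, since $r$ is $(2+\rho L)$-Lipschitz. Let $N\ge1$ be a number to be fixed later, and put
$$\phi(t)=\sum_{t_k<t}\|J_k\|(N+t-t_k)^{-\alpha}.$$
Below, $C$ depends only on $\alpha,\rho L,\kappa$, while $C_N$ may also depend on $N$. Fix $T>0$, and let $\Theta\ge0$ be the least constant with $\|x\|\le\Theta\phi$ on $(0,T]$. By Lemma 2.3, $\Theta$ is finite and $\|x\|\le C_N\phi$ on $(0,N]$.

*Step 1: removing the recent jumps.* Let $N<S\le T$ and $\tau=S-N$. Let $\bar x$ solve (2.3) with the same vectors $J_k$ for $t_k<\tau$ and no later jumps. Then $\bar x=x$ on $[0,\tau]$, and Lemma 2.3 gives
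$$\sup_{[\tau,S]}\|x-\bar x\|\le C_N\sum_{\tau\le t_k<S}\|J_k\|\le C_N\phi(S). \tag{4.14}$$

*Step 2: $\bar x$ satisfies (4.1) with $M=(C\Theta+C_N)\phi(S)$.* The first condition follows from (4.14), since $\phi\le2\phi(S)$ on $[\tau,S]$.

For $t_k<\tau$ put $a=\tau-t_k$, so that $N+S-t_k=2N+a$. The second condition follows from $t/(t+a)\le2N/(2N+a)$ for $0<t\le N$.

By Minkowski's inequality, the third condition follows from
$$\int_0^a(t+a-s)^{-1-\alpha}(N+s)^{-2\alpha}\,ds\le Ct^{-\alpha}(2N+a)^{-2\alpha},\qquad0<t\le N. \tag{4.15}$$
To prove (4.15), note that $N+s\ge(2N+a)/3$ if $s\ge a/2$ or $a\le N$. That part of the integral is bounded as claimed. If $a>N$ and $s<a/2$, the integrand is at most $(a/2)^{-1-\alpha}(ts)^{-\alpha}$. This part contributes at most $Ct^{-\alpha}a^{-2\alpha}$, and $a\ge(2N+a)/3$.

*Step 3: proof of (4.12).* The error bound and Lemma 4.1, applied to $\bar x$, together with (4.14) give
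$$\|x(S)\|\le(CN^{-\alpha}\Theta+C_N)\phi(S).$$
Fix $N$ with $CN^{-\alpha}\le\frac12$. Then $\Theta\le\Theta/2+C_N$, so $\Theta$ is bounded independently of $T$. Lemma 2.2 gives (4.12).

*Step 4: stability.* Put $Y(t)=(1+t)^\alpha\|x(t)\|$. Since $(1+t)^\alpha\le(1+t_k)^\alpha+(1+t-t_k)^\alpha$, (4.12) and [H2] give
$$Y(t)\le Cd+C\sum_{0<t_k<t}a_k(t)Y(t_k),\qquad a_k(t)=\frac{\ell_k}{(1+t_k)^{\alpha}}+\frac{\ell_k}{(1+t-t_k)^{\alpha}}. \tag{4.16}$$
By (4.13), $\sum_{0<t_k<t}a_k(t)$ is bounded in $t$, and there is $j_0$ with $C\sum_{j_0<k<j}a_k(t_j)\le\frac12$ for all $j>j_0$.

Finitely many applications of (4.16) bound $Y(t_1),\dots,Y(t_{j_0})$ by a multiple of $d$. Hence there is $C'$, independent of $j$ and $x_0$, with
$$Y(t_j)\le C'd+\tfrac12\max_{k<j}Y(t_k).$$
By induction, $\sup_jY(t_j)$ is at most a constant times $d$. By (4.16), so is $\sup_tY(t)$. ∎

**Remark 4.3.** The global error bound holds if $F$ is Lipschitz and strongly monotone, by the proof of Corollary 4.1(1). It also holds if $K$ is bounded and (c) holds with $\beta=1$, because $\|r(x)\|\ge\operatorname{dist}(x,K)$.

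By dominated convergence, (4.13) holds if $\sum\ell_k<\infty$. It also holds if the $\ell_k$ are bounded, the gaps $t_k-t_{k-1}$ are nondecreasing and $\sum_{k\ge1}t_k^{-\alpha}<\infty$. Indeed, the gaps then tend to infinity and $t_j-t_{j-i}\ge t_i$.

The middle condition in (4.13) is necessary for a result covering all impulses allowed by [H2]. For the scalar network $Dx=-x$ with $U_k(x)=\ell_kx$ and $x_0=1$, formula (2.4) gives $x(t)\ge E(t)\sum_{0<t_k<t}\ell_kE(t_k)$.

## 5 Examples

All three examples belong to the affine class $F(x)=Ax+b$ of [9], with $b=0$ and $x^*=0$.

**Example 5.1.** Let
$$A=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad K=[-1,1]^2.$$
This describes a bilinear zero-sum game. Since $\|I-\rho A\|=\sqrt{1+\rho^2}$, condition (1.1) fails for every $\rho$. The map $r$ is not monotone, because it equals $(x_1-1,\rho x_1)$ on the open set where $x_1+\rho x_2>1$ and $|x_2-\rho x_1|<1$.

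Near the origin $r(x)=\rho Ax$, so (c) holds with $\beta=1$. By Theorem 4.2, the origin is globally Mittag-Leffler stable with exponent $1$ for all $\alpha\in(0,1)$, all $\rho>0$ and every finite family of linear impulses. By Theorem 4.3 and Remark 4.3, the same is true for the infinite sequence $U_k(x)=-\sigma x$, $t_k=k^\gamma$, for any matrix $\sigma$ and any $\gamma>1/\alpha$.

For $\alpha=1$ and no impulses, all small circles about the origin are periodic orbits. Hence Theorems 4.1 and 4.2 do not extend to $\alpha=1$.

**Example 5.2.** Let $A=\operatorname{diag}(0,1)$ and $\rho=1$, and let $K$ be the closed unit disc centred at $(0,1)$. Then
$$r(x)=\big(x_1\psi(x_1),\ x_2-\psi(x_1)\big),\qquad\psi(s)=1-(1+s^2)^{-1/2}\sim s^2/2\quad(s\to0).$$
Near the origin $\|x\|\le C\|r(x)\|^{1/3}$, while $\|r(x)\|\sim\|x\|^3/2$ along the curve $x_2=\psi(x_1)$. Thus (a) and (b) hold exactly when $\beta\le1/3$.

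**Example 5.3.** For every $\alpha\in(0,1)$, condition (1.1) is insufficient when there are infinitely many impulses. Identify $K=\mathbb R^2$ with $\mathbb C$. Let $\rho=1$ and $F(x)=ax$, where $a=e^{i\theta}\cos\theta$ and $\alpha\pi/2<\theta<\pi/2$. Then $|1-a|=\sin\theta<1$.

The function $\varphi(t)=E_\alpha(-at^\alpha)$ is bounded by Theorem 3.1. Its Laplace transform is $\hat\varphi(s)=1/(s+as^{1-\alpha})$ for $\operatorname{Re}s>0$. The denominator has negative real part at $s=i$, so we can fix $s$ with $\operatorname{Re}s>0$ and $\operatorname{Re}\hat\varphi(s)<0$.

For $\delta>0$ put $\Phi(\zeta)=\sum_{j\ge1}\varphi(j\delta)\zeta^j$ and $\zeta_0=e^{-s\delta}$. The Riemann sums $\delta\Phi(\zeta_0)$ tend to $\hat\varphi(s)$ as $\delta\to0$. Fix $\delta$ so small that $\operatorname{Re}\Phi(\zeta_0)<-\frac12$, and put $\sigma=-1/\Phi(\zeta_0)$. Then $|1-\sigma|<1$, so (1.1) holds with $Q=I$ and $\rho_1=1$.

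Take $t_k=k\delta$ and $U_k(x)=-\sigma x$. By linearity, $x(t)=\sum_{t_k<t}\varphi(t-t_k)J_k$. If $x$ is bounded, it follows that
$$\big(1+\sigma\Phi(\zeta)\big)\sum_{j\ge1}x(j\delta)\zeta^j=x_0\Phi(\zeta),\qquad|\zeta|<1.$$
At $\zeta=\zeta_0$ this forces $x_0=0$. So every nonzero solution is unbounded, although the jump map is a strict contraction.

## 6 Conclusions

For projection neural networks of order $0<\alpha<1$ satisfying [H1] and [H2], and for every step size, we have shown the following.

1. With finitely many impulses, all solutions are global and bounded, and their residuals are $O(t^{-\alpha})$.
2. Global Mittag-Leffler stability for all finite families of impulses is equivalent to a local error bound with the same exponent. In particular, this property does not depend on $\alpha$.
3. If $F$ is globally Lipschitz and a global linear error bound holds, stability persists for infinite sequences of impulses satisfying (4.13).

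Two questions are left open. When the equilibrium is not unique, Theorem 4.1 gives convergence to the solution set, and we do not know whether each trajectory has a limit. It also remains to determine which periodic impulses preserve stability; Example 5.3 shows that contractivity is not enough.
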